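# One-Hidden-Layer Classifiers Have Worst-Case Size $(D/d)^{\Theta(n)}$, Even with Arbitrary Locally Integrable Activations

Claude

*Autonomous unpublished manuscript*

**Abstract**—Let all distances between two classes in $\mathbb R^n$ lie in $[d,D]$. We bound the *size* of networks with one hidden layer that classify every point of both classes. The weights are unrestricted, each neuron may have its own locally integrable activation function, and only the sign of the output counts. When $n$ and $R$ exceed an absolute constant, the worst-case *size* for $D/d\le R$ is $R^{\Theta(n)}$; the constant in the exponent is not determined. The hard classes are finite unions of balls which two hidden layers separate with $O(n^3R)$ threshold neurons, so the gap between one and two hidden layers is exponential even for constant $D/d$. An explicit family of $k+1$ concentric shells needs *size* $(k/n)^{\Theta(n)}$ once $n$ and $k/n$ are large.

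**Keywords**—neural networks, *size* complexity, classification problems, depth separation, ridge functions, sign-rank.

## 1. Introduction

One hidden layer can separate any two disjoint compact sets. Lower bounds on the number of neurons it needs have come mainly from two sources:

- counting, which requires the activation function to be of bounded complexity;
- approximation theory, which can handle very general activations, but requires the output to be close to a prescribed function.

Classification imposes neither requirement. A classifier only needs the right sign, so it may let different neurons dominate in different places, by arbitrarily large factors.

Beiu and de Pauw [2] measured a classification problem by the smallest and largest distances, $d$ and $D$, between its classes. Comparing two volumes, they found that $n\log(D/d)+O(n)$ bits locate one example. They also read the known bounds as a hint that additional hidden layers reduce *size*. We show that for one hidden layer their number of bits is, up to a constant factor, the *logarithm* of the worst-case *size*, even if the activations are designed for the data.

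Precisely, there are absolute constants $c,C>0$ such that for $n\ge C$ and $R\ge C$:

- any two compact classes with $D/d\le R$ are separated by one hidden layer of at most $(CR)^{n+2}$ threshold neurons;
- some classes with $D/d\le R$ need more than $R^{cn}$ neurons in one hidden layer, for all real weights and all locally integrable activations;
- these same classes are separated by two hidden layers with $O(n^3R)$ threshold neurons.

Section 2 fixes the notations and Section 3 reviews earlier work. The proofs are in Section 4. Their core is Proposition 3: on a large convex piece of some hyperplane, the activations can be replaced by polynomials whose degree depends neither on the weights nor on the original activations.

## 2. Notations

A *one-hidden-layer network* of *size* $N$ is a function

$$f(x)=\sum_{i=1}^N g_i(w_i\cdot x),\qquad x\in\mathbb R^n, \tag{1}$$

where the $w_i$ are unit vectors and the $g_i:\mathbb R\to\mathbb R$ are locally integrable. All biases, output weights and scale factors are absorbed in the $g_i$. Thresholds, sigmoids, ReLUs, exponentials and mixtures of them are special cases.

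A *dichotomy* is a pair of disjoint compact sets $X_+,X_-$. Its parameters $d$ and $D$ are the minimum and maximum of the Euclidean distance $|x-y|$ over $x\in X_+$, $y\in X_-$. The network *solves* it if $f>0$ on $X_+$ and $f\le0$ on $X_-$.

We write $B[x,r]$ for a closed ball, $\mu_n$ for $n$-dimensional volume, and $\alpha(n)$ for the volume of the unit ball. We use

$$\alpha(n)\ge(2/\sqrt n)^n,\qquad 1/2\le\alpha(n-1)/\alpha(n)\le n .$$

The letters $c,C$ denote positive absolute constants, which may change from line to line.

Let $\psi$ be the probability density on the unit ball proportional to $\exp(-1/(1-|y|^2))$, and let $\beta$ be the density of its first coordinate. The standard estimates for this bump function are

$$\psi\ge c/\alpha(n)\ \text{ on }B[0,1/2],\qquad |\beta^{(j)}|\le C^n(Cj+C)^{2j}. \tag{2}$$

Finally, for an integer $k\ge1$ put $\vartheta(x)=\pi k|x|^2/25$. The *shell dichotomy* is

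$$S_\pm=\{x\in B[0,5]:\ \pm\cos\vartheta(x)\ge1/2\}. \tag{3}$$

It consists of $k+1$ alternately labelled concentric shells, the innermost being a ball, and it has $D/d=\Theta(k)$.

## 3. Previous Results

For finitely many examples and threshold neurons, the basic upper bounds and counting lower bounds are due to Baum [1]. Counting fails for the networks (1). Sontag [17] gave a single smooth activation with which a fixed number of neurons has infinite VC dimension.

Approximation theory gives the following lower bounds:

- Maiorov [13] found the best rate at which sums (1) approximate Sobolev classes in $L^2$;
- Eldan and Shamir [8] separated one from two hidden layers exponentially, using a radial function built from shells. Their error is measured in $L^2$ under a distribution of unbounded support, and their activations grow at most polynomially;
- Daniely [6] obtained an $L^2$ separation on a bounded domain for an oscillating function of an inner product, assuming exponentially bounded weights;
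- Safran, Reichman and Valiant [16] obtained one with constant accuracy, diameter and Lipschitz constant, also for exponentially bounded weights.

These theorems constrain the values of the network, and scaling a correct classifier does not turn it into an approximation. On the other hand they tolerate errors on a small set, which our result does not.

Bounds that use only signs rest on Forster's theorem [9]. It gives exponential bounds for depth-two threshold circuits [10] and for ReLU networks [14] on Boolean inputs, provided that the first-layer weights are restricted. Bun and Juvekar [4] recently applied the method with sign constraints relaxed near a decision boundary. For examples surrounded by balls, Kim, Moon and Yun [12] prove polynomial lower bounds for ReLU networks of any depth. We know of no published superpolynomial separation for the signs of the networks (1) on bounded classes at positive distance.

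Several ingredients below are borrowed:

- viewing a network as a distribution on the space of hyperplanes goes back to Carroll and Dickinson [5];
- the interpolation in Proposition 1 is that of Kergin [11];
- the choice of scales in Propositions 2 and 3 is of the usual Whitney type;
- the oscillating quadratic phase comes from [6, 8], and the idea of making the distance between the classes constant by using a sparse support comes from [16];
- the first upper bound is the familiar conversion of a nearest-neighbour rule into a decision list (see [7]).

## 4. Volume Bounds

A bounded network can be smoothed and then approximated by polynomials. This says nothing about its sign where it is much smaller than its maximum, and (1) may grow arbitrarily fast. We therefore look for a region on which the growth is under control. Nearly parallel neurons can cancel each other, so no estimate may depend on the angles between the $w_i$.

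Until the end of Proposition 3, fix $n\ge2$, $0<r\le1$, and a network (1) with smooth $g_i$. By merging neurons we may assume $w_i\ne\pm w_j$ for $i\neq j$. Let $W=\{\pm w_i\}$, $g_{w_i}=g_i$ and $g_{-w}(t)=g_w(-t)$. Put

$$L=2400,\qquad s_0=\frac r{2L},\qquad \sigma=\frac r{C_0^{\,n}N},$$

where $C_0\ge 100$ is an absolute constant chosen in Proposition 2. The letter $T$ denotes a quantity of the form $\exp\big((Nn/\sigma)^C\big)$ and may change from line to line. It depends only on $N$, $n$ and $r$.

A *plate* is a triple $(\omega,\tau,s)$ with $\omega\in W$, $|\tau|\le6$ and $0<s\le s_0$. It represents the hyperplane $\omega\cdot x=\tau$ seen at resolution $s$. Its *strength* is

$$\Lambda(\omega,\tau,s)=\sup_\varphi\Big|\,s^N\sum_{w\in W}\int g_w^{(N)}(\tau+st)\,\varphi\Big(t,\frac{w-\omega}s\Big)dt\,\Big|. \tag{4}$$

The supremum is over *admissible* $\varphi(t,\xi)$. These are the smooth functions on $\mathbb R\times\mathbb R^n$ that are supported in $|t|\le1$, $|\xi|\le1$ and whose partial derivatives of order at most $2N$ are bounded by 1. Note that $\Lambda(-\omega,-\tau,s)=\Lambda(\omega,\tau,s)$, and that $\Lambda\le K_fs^N$ for some finite $K_f$ depending on $f$.

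A strong plate is felt everywhere along its hyperplane.

**Proposition 1.** *Let $(\omega,\tau,s)$ be a plate, and let $x_0\in B[0,4]$ satisfy $\omega\cdot x_0=\tau$. The mean of $|f|$ over the cylinder*

$$\{x_0+st\omega+z:\ |t|\le9,\ z\perp\omega,\ |z|\le\sigma\}$$

*is at least $\Lambda(\omega,\tau,s)/T$.*

*Proof.* Use $(t,z)$ as coordinates, with $x=x_0+st\omega+z$. Orient every neuron so that $w\cdot\omega\ge0$. If $w\cdot\omega>0$, there is a unique $p=p_w\in\omega^\perp$ with

$$w=h(p)(\omega+sp),\qquad h(p)=(1+s^2|p|^2)^{-1/2}.$$

Put $\xi(p)=(h(p)(\omega+sp)-\omega)/s$. Then

$$w\cdot x=\tau+s\,[\,\xi(p)\cdot x_0+h(p)(t+p\cdot z)\,].$$

For a multi-index $\gamma$ with $|\gamma|<N$, this gives

$$\partial_z^\gamma\partial_t^{N-|\gamma|}\,g_w(w\cdot x)=p^\gamma\,(sh(p))^N g_w^{(N)}(w\cdot x). \tag{5}$$

If $w\cdot\omega=0$, the left side of (5) is zero, because it contains $\partial_t$.

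Fix an admissible $\varphi$, and let $J$ be the expression inside the absolute value in (4). Define

$$\Phi(t,z,p)=h(p)^{1-N}\,\varphi\big(\xi(p)\cdot x_0+h(p)(t+p\cdot z),\ \xi(p)\big).$$

A change of variable shows that, for each $z$ with $|z|\le\sigma$,

$$J=\sum_{w\cdot\omega>0}\int (sh(p_w))^N g_w^{(N)}(w\cdot x)\,\Phi(t,z,p_w)\,dt. \tag{6}$$

The condition $|\xi(p)|\le1$ forces $h(p)\ge7/8$ and $|p|\le8/7$. Hence $\Phi$ is supported in $|p|<2$, $|t|<9$. Its derivatives of order at most $2N$ are bounded by $T$, uniformly in $s$, since $\xi(p)=\Xi(sp)/s$ for a fixed analytic map with $\Xi(0)=0$.

We now interpolate $\Phi$ in the variable $p$. Call $p_w$ *far* if $|p_w|>4$, and *near* otherwise. The polynomial

$$Q(p)=\prod_{p_w\text{ far}}\big(1-p\cdot p_w/|p_w|^2\big)$$

vanishes at the far points. Each of its factors is at least $1/2$ for $|p|\le2$. So $\Phi/Q$, extended by zero, also has derivatives of order at most $2N$ bounded by $T$.

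Let $p_1,\dots,p_m$ be the near points. Any smooth $F$ satisfies

$$F(p)=F(p_1)+\sum_l(p-p_1)_l\,F_l(p),\qquad F_l(p)=\int_0^1\partial_lF\big(p_1+v(p-p_1)\big)dv .$$

Replace each $F_l$, recursively, by its interpolant at $p_2,\dots,p_m$; for $m=1$ keep only $F(p_1)$. The result is a polynomial of degree less than $m$ which agrees with $F$ at the near points. Its coefficients are linear in $F$. They are bounded by $T$ times the largest derivative of $F$ of order less than $m$, however close together the points are.

Apply this to $\Phi/Q$ and multiply by $Q$. We obtain a polynomial $\sum_{|\gamma|<N}\theta_\gamma(t,z)p^\gamma$ which equals $\Phi(t,z,p)$ at every $p_w$. The $\theta_\gamma$ are supported in $|t|<9$, and their derivatives of order at most $N$ are bounded by $T$. By (5) and (6),

$$J=\sum_{|\gamma|<N}\int\theta_\gamma(t,z)\,\partial_z^\gamma\partial_t^{N-|\gamma|}f\,dt\qquad(|z|\le\sigma).$$

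Average this identity over $z$ against the bump density of the disc $|z|\le\sigma$, and integrate by parts in $t$ and $z$. This bounds $|J|$ by $T$ times the mean of $|f|$ over the cylinder. $\square$

Next we find a strong plate together with a large piece of its hyperplane that avoids all much stronger plates of the relevant scales. A *patch* is the intersection of a hyperplane, a closed ball and at most $2N$ closed halfspaces, subject to

$$\Omega\subset B[0,4],\qquad \mu_{n-1}(\Omega)\ge\frac{\alpha(n-1)}{5^nN}. \tag{7}$$

Given a plate $(\omega,\tau,s)$, let $A$ be the symmetric linear map that multiplies $\omega$ by $30s$ and $\omega^\perp$ by $3\sigma$. Put $\lambda(w)=|Aw|$. Observe that $\|A\|\le r/160$.

**Proposition 2.** *Suppose that some $g_i^{(N)}$ is not identically zero on $(-1,1)$. Then there are $a>0$, a plate $(\omega,\tau,s)$ of strength at least $a/2$, and a patch $\Omega$ in the hyperplane $\omega\cdot x=\tau$, such that*

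$$\Lambda\big(w,\tau',\lambda(w)/L\big)\le a\quad\text{whenever } w\in W,\ x\in\Omega,\ |\tau'-w\cdot x|\le5\lambda(w). \tag{8}$$

*Proof.* Let $a$ be the supremum of the strengths of the plates with $|\tau|+Ls\le1$. It is finite. It is positive because, for small $s$, the sum in (4) has only one term. For $w\in W$ put

$$\tau_w=\inf\{\tau+Ls:\ \tau\ge0,\ \Lambda(w,\tau,s)>a\}\in[1,\infty],$$

and let

$$P=\{x:\ w\cdot x\le\tau_w\text{ for all }w\in W\}.$$

This polyhedron contains $B[0,1]$ and has at most $2N$ facets.

We first find a plate $(\omega,\tau,s)$ of strength at least $a/2$, and a convex set $E\subset B[0,4]$ in its hyperplane, such that

$$E+B[0,Ls/8]\subset P,\qquad \mu_{n-1}(E)\ge(\sqrt3/4)^{n-1}\frac{\alpha(n-1)}{2N}. \tag{9}$$

Recall that $Ls\le1/2$ for every plate. There are two cases.

- *All $\tau_w\ge2$.* Take a plate with $|\tau|+Ls\le1$ and strength at least $a/2$. Let $E$ be the disc of radius $1/2$ about $\tau\omega$ in its hyperplane. Then (9) holds, since $P\supset B[0,2]$.

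- *Some $\tau_w<2$.* Every ray from the origin within $60^\circ$ of $w$ leaves $P$ inside $B[0,4]$. Radial projection onto the unit sphere does not increase distances outside the unit ball. Therefore $\partial P\cap B[0,4]$ has area at least $(\sqrt3/2)^{n-1}\alpha(n-1)$. Some facet, with normal $\omega$, carries a fraction $1/(2N)$ of this area. Let $E'$ be its intersection with $B[0,4]$, so that $1\le\tau_\omega\le4$.

  Since $\Lambda\le K_fs^N$, the plates of strength greater than $a$ have $s$ bounded away from zero. Hence one of them, $(\omega,\tau,s)$, satisfies $\tau_\omega\le\tau+Ls\le\tau_\omega+s$. The ratio $\rho=\tau/\tau_\omega$ has $\rho\ge1/2$ and $1-\rho\ge Ls/8$. Take $E=\rho E'$. By convexity $E+(1-\rho)B[0,1]\subset P$, which gives (9).

Let $x_1$ be the centre of the John ellipsoid of $E$, and $b$ its smallest semi-axis. Within its hyperplane, $E$ lies in a strip of half-width $(n-1)b$. Thus $\mu_{n-1}(E)\le2nb\,4^{n-2}\alpha(n-2)$, and so $b\ge C^{-n}/N$. Choose $C_0$ so that $60\sigma\le b$.

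The set $\Omega=(E+x_1)/2$ is a patch. For $x\in\Omega$, the disc of radius $30\sigma$ about $x$ in the hyperplane lies in $E$. Since $300s=Ls/8$, (9) gives $x+10A\,B[0,1]\subset P$. Equivalently,

$$w\cdot x+10\lambda(w)\le\tau_w\qquad(w\in W).$$

The triple in (8) is a plate, by the bound on $\|A\|$. If $\tau'\ge0$, then $\tau'+L\cdot\lambda(w)/L<\tau_w$, so its strength is at most $a$. If $\tau'<0$, apply the same argument to $-w$ and $-\tau'$. $\square$

On this patch the activations can be replaced by polynomials.

**Proposition 3.** *For every network (1) with smooth activations, $n\ge 2$ and $0<r\le1$, there are a patch $\Omega$ and univariate polynomials $q_1,\dots,q_N$ of degree at most $(2^nN/r)^C$ with the following property. If $x\in\Omega$, $\varepsilon=\pm1$ and $\varepsilon f>0$ on $B[x,r]$, then*

$$\varepsilon\sum_{i=1}^Nq_i(w_i\cdot x)>0 .$$

*Proof.* If every $g_i^{(N)}$ vanishes on $(-1,1)$, then $f$ already has this form on $B[0,1/2]$, and a central disc of that ball is a patch. Otherwise apply Proposition 2 and define

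$$G(x)=\int f(x+Ay)\psi(y)\,dy=\frac12\sum_{w\in W}\int g_w\big(w\cdot x+\lambda(w)v\big)\beta(v)\,dv. \tag{10}$$

*Step 1: $G$ is large where $f$ has constant sign.* The ellipsoid $x+A\,B[0,1]$ lies in $B[x,r]$. In the variable $y$, the cylinder of Proposition 1 about $x$ has half-height $3/10$ and radius $1/3$, so it lies in $B[0,1/2]$. For $x$ and $\varepsilon$ as in the statement, (2) and Proposition 1 give

$$\varepsilon G(x)\ge a/T. \tag{11}$$

It therefore suffices to approximate $G$ on $\Omega$ with a smaller error.

*Step 2: grouping the neurons.* Order $W$. For $e\in W$ put

$$s_e=\frac{\lambda(e)}L,\qquad \chi_e(w)=\frac{\psi((w-e)/s_e)}{\psi(0)},\qquad \pi_e=\chi_e\prod_{e'<e}(1-\chi_{e'}).$$

Then $\sum_e\pi_e=1-\prod_e(1-\chi_e)=1$ on $W$. As $\lambda$ is 1-Lipschitz, two intersecting balls $B[e,s_e]$ and $B[e',s_{e'}]$ have radii within a factor 2 of each other. Hence, in the variable $\xi=(w-e)/s_e$, the derivatives of $\pi_e$ of order at most $2N$ are bounded by $T$.

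Fix $e$ and let $I=\{e\cdot x:x\in\Omega\}$. The component of $e$ in $\omega^\perp$ has length at most $\lambda(e)/(3\sigma)$, so $I$ has length at most $3\lambda(e)/\sigma$. Let $\zeta(t)$ be a smooth cutoff which is 1 within $3\lambda(e)$ of $I$ and 0 beyond $4\lambda(e)$. Choose it so that its derivatives of order at most $2N$ in $t/s_e$ are bounded by $T$. Every smooth $F$ then satisfies

$$\Big|\sum_{w\in W}\pi_e(w)\int g_w^{(N)}(t)\,\zeta(t)F(t,w)\,dt\Big|\le T\,a\,s_e^{1-N}\,\|F\|. \tag{12}$$

Here $\|F\|$ is the largest derivative of order at most $2N$, in the variables $t/s_e$ and $\xi$, on the support of $\zeta\pi_e$.

To see (12), split $\zeta$ by a partition of unity into at most $C/\sigma$ pieces, each supported in an interval of half-length $s_e$ centred within $5\lambda(e)$ of $I$. After rescaling and division by $T\|F\|$, each piece of $\pi_e\zeta F$ is admissible. Then (8) applies to each piece.

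*Step 3: a smooth kernel.* Let

$$\Theta(u)=\int\frac{(u+v)_+^{N-1}}{(N-1)!}\,\beta(v)\,dv,$$

where $u_+^0$ means the indicator of $u>0$. Then $\Theta^{(N)}=\beta$. Put

$$\ell(\xi)=\frac{\lambda(e+s_e\xi)}{s_e},\qquad \kappa(u,\xi)=\ell(\xi)^{N-1}\,\Theta\big(u/\ell(\xi)\big).$$

On the interval where $\zeta=1$, the function $g_w(t')$ differs from

$$\int\frac{(t'-t)_+^{N-1}}{(N-1)!}\,\zeta(t)g_w^{(N)}(t)\,dt$$

by a polynomial of degree less than $N$. If $x\in\Omega$ and $\pi_e(w)\ne0$, all the arguments of $g_w$ in (10) lie in that interval. The integral for $w$ in (10) is therefore a polynomial in $w\cdot x$ of degree less than $N$, plus

$$s_e^{N-1}\int g_w^{(N)}(t)\,\zeta(t)\,\kappa\Big(\frac{w\cdot x-t}{s_e},\ \frac{w-e}{s_e}\Big)dt. \tag{13}$$

Only the values of $\kappa$ with $|\xi|\le1$ and $|u|\le U:=8L/\sigma$ occur in (13).

*Step 4: approximating the kernel.* We have $\ell(\xi)=|Ae/s_e+A\xi|$, where $|Ae/s_e|=L$. So $\ell$ lies in $[L-1,L+1]$, and its derivatives of order at most $2N$ are bounded by $T$.

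Let $j\ge4N+4$ be an integer. By (2),

$$|\partial_u^{\,l}\partial_\xi^\gamma\kappa|\le T\,j^{Cj}\qquad(l\le j,\ |\gamma|\le2N,\ |u|\le2U,\ |\xi|\le1),$$

and the bound is simply $T$ for $l=0$. These bounds persist if we multiply $\kappa$ by the cutoff $\mathbf 1_{[-3U/2,\,3U/2]}*\beta$ in $u$, which equals 1 on $[-U,U]$. Expand the product in a Fourier series $\sum_\nu c_\nu(\xi)\exp(i\pi\nu u/(2U))$. Integration by parts gives

$$|\partial^\gamma c_\nu|\le T\min\{1,\ j^{Cj}(U/|\nu|)^j\}.$$

Discard the terms with $|\nu|>\Delta:=\lceil j^{C'}U\rceil$, where $C'$ is a large absolute constant. Replace each remaining exponential by its Taylor polynomial of degree $20\Delta$, and take the real part. On $|u|\le U$, the truncation and the replacement each change the derivatives of order at most $2N$ by at most $T2^{-j}$, with $T$ independent of $j$.

The new kernel is a polynomial in $u$, so it turns (13) into a polynomial in $w\cdot x$. Multiply by $\pi_e(w)$ and sum over $w$ and $e$. By (12), and because $|x|\le4$, the total error on $\Omega$ is at most $Ta2^{-j}$. This is smaller than the right side of (11) for some $j\le(Nn/\sigma)^C$. The degree $20\Delta$ is then at most $(2^nN/r)^C$. $\square$

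Before applying this, we record the upper bounds.

**Proposition 4.**

*(a) Every dichotomy in $\mathbb R^n$ is solved by one hidden layer of at most $(CD/d)^{n+2}$ threshold neurons.*

*(b) The shell dichotomy (3) is solved by two hidden layers with $20n^2k+k$ threshold neurons in all.*

*(c) For $k\ge n$, it is solved by a network (1) of size at most $(9k/n)^n$.*

*Proof.* (a) Put the origin in one of the classes, so that both lie in $B[0,2D]$. Let $x_1,\dots,x_m$ be a maximal $d/4$-separated subset of their union, with labels $\varepsilon_j$. Comparing volumes gives $m\le(17D/d)^n$.

Consider the affine scores $\ell_j(x)=|x|^2-|x-x_j|^2$, which are bounded by $12D^2$ on the classes. At a point of either class, the best score with the correct label exceeds every score with the wrong label by at least $15d^2/16$. Take

$$f(x)=\sum_j\ \sum_{|l|\le24(D/d)^2+1}\varepsilon_j\,(4m)^l\,\mathbf 1\big[\ell_j(x)\ge ld^2/2\big].$$

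Only correct labels fire at the highest active level $l$, and one such term outweighs all the lower levels together.

(b) A staircase of $20nk$ threshold neurons approximates the square of one coordinate within $25/(10nk)$. The first layer thus provides $k|x|^2/25$ within $1/10$. On the shells this quantity is within $1/3$ of an integer in $\{0,\dots,k\}$, whose parity is the label. The second layer compares the estimate with $1/2,3/2,\dots,k-1/2$, and the output neuron takes the alternating sum.

(c) The polynomial $\prod_{l=1}^k(l-\frac12-k|x|^2/25)$ has the required signs. Every polynomial of degree $2k$ in $n$ variables is a sum of $\binom{2k+n-1}{n-1}$ polynomials in linear forms [15]. This number is at most $(9k/n)^n$. $\square$

The lower bound uses two published results.

- *Forster* [9]. Take at least $\rho$ (finitely many) vectors in $\mathbb R^\rho$, any $\rho$ of which are linearly independent. After a suitable invertible linear map and normalization to unit length, the average of $\mathbf a\mathbf a^{\mathsf T}$ over these vectors $\mathbf a$ is $\mathrm{Id}/\rho$.
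- *Vapnik and Chervonenkis* [18]. For a class of sets of VC dimension $V$ and $M$ independent samples, with probability at least $0.95$ all empirical frequencies are within $C\sqrt{V\log M/M}$ of the probabilities. Intersections of $m$ sets, each given by an inequality of degree at most two in $\mathbb R^n$, form a class with $V\le Cn^2m\log(2m)$ [3].

**Proposition 5 (main result).** *There are absolute constants $c,C>0$ such that the following holds. Let $n\ge C$, $k\ge Cn$ and $R=k/n$. There is a dichotomy $X_+\subset S_+$, $X_-\subset S_-$ with $D/d\le R$, each class being a finite union of balls of radius $3/(10k)$, such that every network (1) solving it has*

$$\mathit{size}>R^{\,cn}. \tag{14}$$

*Proof.* Put

$$r=\frac1{10k},\qquad M=\lfloor R^{n/8}\rfloor,\qquad N_0=\lfloor R^{cn}\rfloor,\qquad \delta=\frac r{22^nN_0}.$$

For any fixed $C_1$, if $c$ is small enough and $n,R$ are large enough, then

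$$(2^nkN_0)^{C_1}\le R^{n/100}. \tag{15}$$

Choose $u_1,\dots,u_M,v_1,\dots,v_M$ independently and uniformly in $B[0,2.2]$. Call a sum $x=u_i+v_j$ an *example* if $|\cos\vartheta(x)|\ge0.9$, and label it by the sign of the cosine. Let $X_\pm$ be the union of the balls $B[x,3r]$ about the examples with that label. Since $|\nabla\vartheta|\le1.3k$ on $B[0,5]$, we have $X_\pm\subset S_\pm$.

Fix a smooth, nonzero, $2\pi$-periodic function $h$ of mean zero with $|h|\le1$, which vanishes where $|\cos|<0.9$ and satisfies $h\cdot\cos\ge0$. Let $\eta>0$ be the mean of $h^2$. Each of the following three properties has probability at least $0.9$.

*(i) $D/d\le R$.* Two sums with different index pairs are within $11/R$ of each other with probability at most $(5/R)^n$. Also $M^4(5/R)^n\le0.1$. If no two sums are that close, then $d\ge11/R-6r\ge10/R$, while $D\le10$.

*(ii) The $M\times M$ matrices with entries $h(\vartheta(u_i+v_j))$ and $h(\vartheta(u_i+v_j))^2-\eta$ have spectral norm at most $3M^{3/4}$.* For an integer $\nu\ne0$, the kernel $\exp(i\nu\vartheta(u+v))$ equals $\exp(2\pi i\nu k\,u\cdot v/25)$, up to unimodular factors depending on $u$ alone and on $v$ alone. By Plancherel's theorem, its operator norm for the uniform probability measure on $B[0,2.2]$ is at most

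$$\frac{(25/k)^{n/2}}{2.2^n\alpha(n)}\le(2/R)^{n/2}.$$

Both $h$ and $h^2-\eta$ have mean zero and absolutely summable Fourier coefficients. Their kernels thus have operator norm at most $C(2/R)^{n/2}$, and Hilbert–Schmidt norm at most 1. For either matrix $H$, separating the terms with a repeated index gives

$$\mathbb E\|H\|^4\le\mathbb E\operatorname{tr}(HH^{\mathsf T})^2\le CM^4(2/R)^n+2M^3\le3M^3 .$$

Markov's inequality now gives (ii).

*(iii) Every set of probability at least $\delta$ that is defined by at most $2N_0+3$ inequalities of degree at most two contains at least $\delta M/2$ of the $u_i$ and at least $\delta M/2$ of the $v_j$.* By (15), both $1/\delta$ and the VC dimension of this class are at most $R^{n/100}$. The deviation in the Vapnik–Chervonenkis bound is then less than $\delta/2$.

Fix points with all three properties, and suppose that a network of size $N\le N_0$ solves the dichotomy. Convolve it with $\psi$ rescaled to radius $r$, and subtract a sufficiently small positive constant. The result has the same directions $w_i$ and smooth activations. It has strictly the correct sign on $B[x,2r]$ for every example $x$. Apply Proposition 3 to it.

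Let $\Omega'$ be the patch thickened by $r$ on each side of its hyperplane. By (7), the set $\Omega'/2\subset B[0,2.2]$ has probability at least $\delta$. Let $\mathcal U$ and $\mathcal V$ consist of the $u_i$ and the $v_j$ lying in it. By (iii), each has at least $\delta M/2$ elements.

For $u\in\mathcal U$ and $v\in\mathcal V$, convexity gives $x=u+v\in\Omega'$. The orthogonal projection $\bar x$ of $x$ on the hyperplane lies in $\Omega$, and $B[\bar x,r]\subset B[x,2r]$. So $\sum_iq_i(w_i\cdot\bar x)$ has strictly the correct sign whenever $x$ is an example. Since $\bar x$ is an affine function of $u+v$, these values form a $\mathcal U\times\mathcal V$ matrix of rank at most

$$N\big(1+\max_i\deg q_i\big)\le R^{n/100}.$$

Let $\rho$ be this rank, or 1 if the rank is zero. Write the entries as inner products of vectors in $\mathbb R^\rho$. Perturb the vectors so that the row vectors are in general position and the column vectors are nonzero, keeping the signs at the examples. Apply Forster's map to the row vectors and its inverse transpose to the column vectors, and normalize. We get $\Gamma(u,v)=\mathbf a_u\cdot\mathbf b_v$ with unit vectors $\mathbf a_u,\mathbf b_v$. Writing $h$ for $h(\vartheta(u+v))$ and averaging over $\mathcal U\times\mathcal V$, we have

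$$0\le\Gamma h\le1,\qquad \mathbb E\,\Gamma^2=1/\rho .$$

Both $\Gamma$ and $\Gamma^2=(\mathbf a_u\otimes\mathbf a_u)\cdot(\mathbf b_v\otimes\mathbf b_v)$ are inner products of unit vectors. By (ii) and the Cauchy–Schwarz inequality, both $|\mathbb E\,\Gamma h|$ and $|\mathbb E\,\Gamma^2(h^2-\eta)|$ are at most

$$\frac{3M^{3/4}}{\sqrt{|\mathcal U||\mathcal V|}}\le\frac6{\delta M^{1/4}}=:\delta'.$$

Consequently

$$\delta'\ \ge\ \mathbb E\,\Gamma h\ \ge\ \mathbb E\,\Gamma^2h^2\ \ge\ \eta/\rho-\delta'.$$

This gives $M^{1/4}\le12\rho/(\eta\delta)\le CR^{n/50}$. Since $M^{1/4}\ge R^{n/32}/2$, it is a contradiction for large $n$ and $R$. In particular no constant network solves the dichotomy, so both classes are nonempty. $\square$

Propositions 4 and 5 have the following consequences for $n\ge C$.

- For real $R\ge C$, take $k=\lfloor nR\rfloor$. The worst-case *size* over all dichotomies with $D/d\le R$ satisfies
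$$R^{\,cn}<\mathit{size}\le(CR)^{n+2}. \tag{16}$$
The upper bound uses only thresholds, while the lower bound allows every network (1).
- The hard dichotomy lies inside the shells, so two hidden layers solve it with $O(n^3R)$ threshold neurons. For a large constant $R$ the comparison is $O(n^3)$ against $2^{\Omega(n)}$. For $R=n$ it is $O(n^4)$ against $n^{\Omega(n)}$.
- A network solving the shells also solves the hard dichotomy. For $k\ge Cn$, the smallest network (1) solving the explicit problem (3) therefore has
$$(k/n)^{cn}<\mathit{size}\le(9k/n)^n. \tag{17}$$
For $k\ge n^2$, the shells are thus as hard as any dichotomy with the same $D/d$, up to the constant in the exponent.
- The balls in Proposition 5 cannot be shrunk to points. One neuron, with a generic direction and an interpolating polynomial as activation, solves any finite dichotomy.

## 5. Conclusions

For large $n$ and $D/d$, the volume ratio $(D/d)^n$ determines the worst-case *size* of a one-hidden-layer classifier up to a constant power. Unbounded weights and specially designed activations can affect only that power. A second hidden layer reduces the *size* for our hard instances to a polynomial.

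The constant $c$ is small and has not been optimized, and the bounds say nothing in low dimension. The proof requires correctness throughout small balls, so it gives no bound for Boolean inputs or for classifiers that may err on a fixed fraction of each class. Finding the exact exponents in (16) and (17) remains open.
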